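\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bbm,parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\def\R{\mathbb{R}}
\def\x{\mathbf{x}}\def\y{\mathbf{y}}\def\z{\mathbf{z}}\def\w{\mathbf{w}}
\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}\def\bb{\mathbf{b}}
\def\bs{\mathbf{s}}\def\bt{\mathbf{t}}\def\one{\mathbf{1}}
\def\bla{{\boldsymbol\lambda}}\def\bmu{{\boldsymbol\mu}}
\def\bom{{\boldsymbol\omega}}\def\bbe{{\boldsymbol\beta}}\def\bze{{\boldsymbol\zeta}}
\def\I{\mathcal{I}}\def\K{\mathcal{K}}\def\X{\mathcal{X}}\def\W{\mathcal{W}}
\def\vP{\mathsf{P}}\def\vD{\mathsf{D}}\def\oS{\overline{S}}
\def\tw{\widetilde{\w}}\def\tG{\widetilde{G}}
\def\ind{\mathbbm{1}}
\def\bp{\textbf{Proof.} }
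\def\ep{\hfill$\Box$}

\title{Strong Duality and Global Solution Correspondence for Composite Cardinality Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A composite cardinality optimization problem adds a weighted count of violated affine conditions to a convex function. Its stationary dual counts nonzero multipliers, with a second vector of weights. Zhang, Xiu and Qi matched the local solutions of the two problems under Slater conditions. They also matched one pair of global solutions, using dual weights built from that pair. We prove a strong duality theorem: as functions of the weights, the two optimal values are conjugate under the coupling $\sum_i\min\{\lambda_i,\mu_i\}$. When the affine conditions are consistent, this holds if and only if the convex subproblems have no duality gap. A box on the multipliers handles the inconsistent case. We then find the exact restriction that a pair of global solutions imposes on the weights. We also show that the primal weights themselves match all primal global solutions with the highest local minimizers of a split form of the dual, and that the two stationary sets are homotopy equivalent. Finally, selecting weights that match global minimizers is NP-hard, even when the dual is solvable in polynomial time for all weights.
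\end{abstract}

\section{Introduction}

We study the composite cardinality optimization problem (CCOP)
\begin{equation}\tag{P}\label{P}
\vP(\bla):=\inf_{\x\in\R^n}\ F(\x),\qquad F(\x):=f(\x)+g(A\x)+\Phi_\bla(B\x-\bb).
\end{equation}
The data are proper, lower semicontinuous (lsc) convex functions $f$ and $g$, matrices $A\in\R^{m\times n}$ and $B\in\R^{r\times n}$, a vector $\bb\in\R^r$ and weights $\bla>0$. The counting term $\Phi_\bla$ is one of
\[
\Phi_{0,\bla}(\bu):=\sum_{i=1}^r\lambda_i\ind_{\{u_i\neq0\}},\qquad
\Phi_{+,\bla}(\bu):=\sum_{i=1}^r\lambda_i\ind_{\{u_i>0\}}.
\]
Put $Z:=\R^r$ in the first case and $Z:=\R^r_+$ in the second. Given weights $\bmu>0$, Zhang, Xiu and Qi \cite{ZXQ} associate with \eqref{P} the \emph{stationary dual}
\begin{equation}\tag{D}\label{D}
\begin{gathered}
\vD(\bmu):=\inf_{\w=[\y;\z]}\ G(\w),\\
G(\w):=f^*(-A^\top\y-B^\top\z)+g^*(\y)+\langle\bb,\z\rangle+\delta(\z|Z)+\Phi_{0,\bmu}(\z).
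\end{gathered}
\end{equation}
Here the star denotes the convex conjugate, and $\delta(\cdot|Z)$ equals $0$ on $Z$ and $+\infty$ elsewhere.

The count in \eqref{D} is separable, which makes the dual attractive for computation. Our aim is to determine what \eqref{D} says about the \emph{global} solutions of \eqref{P}, and how this depends on $\bmu$. We begin with two examples, then review the known results and describe ours.

\subsection{Examples}

Both models below appear in \cite{ZXQ}. We take $g\equiv0$ and equal weights $\lambda_i=\lambda$.

\textbf{(E1) Support vector machine (SVM) with Heaviside loss.} For features $\mathbf q_i$ and labels $c_i\in\{-1,1\}$, the problem is
\[
\min_{\x=[\bom;\omega_0]}\ \frac12\|\bom\|^2+\lambda\sum_{i=1}^r\ind_{\{1-c_i(\langle\mathbf q_i,\bom\rangle+\omega_0)>0\}}.
\]
Its dual has a global solution only for separable data \cite[Prop.~11]{ZXQ}.

\textbf{(E2) $\ell_0$-denoising.} For an observation $\bbe$ and a matrix $B$, such as a difference operator, the problem is
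\[
\min_{\x}\ \frac12\|\x-\bbe\|^2+\lambda\|B\x\|_0 .
\]

\subsection{Research questions and literature review}

Stationary duality originates in \cite{ZXQ25}. It was applied to SVMs in \cite{ZXQsvm}, extended to \eqref{P} in \cite{ZXQ}, and used to design a proximal point method in \cite{ZXQppa}. The correspondences in \cite{ZXQ25,ZXQsvm,ZXQppa} are local. To our knowledge, the only global one is in \cite{ZXQ}.

The first question is whether there is a \textbf{strong duality} between $\vP$ and $\vD$. The papers above equate the convex parts of the objectives, up to sign, at matched local solutions. They give no formula relating the two optimal values. Other dualities for sparse problems use a Lagrangian and require a sparse saddle point \cite{Liu}, or change the coupling between the decision variables and their duals \cite{CDL}. We use Moreau's conjugacy with a general coupling \cite{Moreau}, and apply it to the weights.

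The second question concerns the \textbf{extent of the correspondence}. By \cite[Thm.~21]{ZXQ}, a local solution of either problem has a counterpart in the other under a Slater condition. By \cite[Thms.~22 and 23]{ZXQ}, a dual local solution of minimal support becomes global if its weights are small on the support and large elsewhere. This last result treats one solution at a time, and the solution must be known first. It also requires the whole system $B\x=\bb$ (resp.\ $B\x\le\bb$) to be feasible, which excludes (E1) with nonseparable data.

The third question is the \textbf{selection of the weights} when no solution is known. This difficulty is raised, and left unresolved, in \cite[Remark~6]{ZXQ}.

\subsection{Main contributions}

Let $\kappa(\bla,\bmu):=\sum_{i=1}^r\min\{\lambda_i,\mu_i\}$. We call \eqref{P} \emph{consistent} if its counting term vanishes at some point where $F$ is finite.

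\begin{itemize}
\item[(i)] \textbf{On strong duality.} For a consistent problem, the identities
\[
\vP(\bla)=\inf_{\bmu>0}\{\kappa(\bla,\bmu)-\vD(\bmu)\},\qquad
\vD(\bmu)=\inf_{\bla>0}\{\kappa(\bla,\bmu)-\vP(\bla)\}
\]
hold for all weights if and only if the convex subproblems have no duality gap (Thm.~\ref{thm-strong}). No Slater condition is involved, and the minimizing weights recover every global solution of \eqref{P}. With a box on $\z$, the first identity and the global correspondence of \cite{ZXQ} extend to inconsistent problems, including all instances of (E1) (Thm.~\ref{thm-positive}).

\item[(ii)] \textbf{On the correspondence of solutions.} With no constraint qualification, the connected components of the two stationary sets are in bijection, and matched components are homotopy equivalent (Thm.~\ref{thm-local}). For global solutions we obtain a correspondence whose weights are known in advance. With dual weights equal to the primal ones, \emph{all} global solutions of \eqref{P} are matched at once with the \emph{highest} local minimizers of a split form of \eqref{D} (Thm.~\ref{thm-top}). Consistency is not needed.

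\item[(iii)] \textbf{On the selection of weights.} A single inequality describes exactly which weights and supports can occur at a matched pair of global minimizers (Thm.~\ref{thm-weights}). Under strict complementarity, it shows that the threshold between a ``small'' and a ``large'' $\mu_i$ is $\lambda_i$. Finding suitable weights is NP-hard for (E1) and (E2), even approximately and even with a global solver for \eqref{D} (Thm.~\ref{thm-hard}).
\end{itemize}

\subsection{Organization}

Section~\ref{sec-pre} reduces both problems to families of convex programs. Section~\ref{sec-strong} proves strong duality. Section~\ref{sec-corr} treats the correspondence of solutions and returns to the examples. Section~\ref{sec-con} concludes.

\section{Preliminaries}\label{sec-pre}

This section fixes the notation and records the convex analysis that we need.

\subsection{Notation}

Let $[r]:=\{1,\dots,r\}$. For $S\subseteq[r]$, we write $\oS:=[r]\setminus S$ and $\bla(S):=\sum_{i\in S}\lambda_i$, and $\one_S$ is the $0/1$ vector with support $S$. The support of $\z$ is $\I(\z)$, and $t_+:=\max\{t,0\}$. Let $K:=\{0\}$ for $\Phi_{0,\bla}$ and $K:=(-\infty,0]$ for $\Phi_{+,\bla}$. Define
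\begin{align*}
\bu(\x)&:=B\x-\bb,& S(\x)&:=\{i\mid u_i(\x)\in K\},\\
\Theta(\x)&:=f(\x)+g(A\x),& \Xi(\w)&:=f^*(-A^\top\y-B^\top\z)+g^*(\y)+\langle\bb,\z\rangle .
\end{align*}
Then $F(\x)=\Theta(\x)+\bla(\overline{S(\x)})$, and $G(\w)=\Xi(\w)+\bmu(\I(\z))$ for $\z\in Z$.

Throughout, $\Theta$ is proper and bounded below, which means that $\vP(\bla)$ is finite. Solutions and local minimizers are understood to have finite objective values. Weights are positive unless we write $\bla\ge0$ or $\bmu\ge0$. Two weight vectors determine the sets
\[
L=L(\bla,\bmu):=\{i\mid\mu_i<\lambda_i\},\qquad U=U(\bla,\bmu):=\{i\mid\mu_i\le\lambda_i\}.
\]

\subsection{Stationary pairs and convex subproblems}

\begin{definition}
We call $(\x,\w)$ a \emph{stationary pair}, and each member a \emph{partner} of the other, if
\begin{equation}\label{pair}
-A^\top\y-B^\top\z\in\partial f(\x),\quad \y\in\partial g(A\x),\quad \z\in Z,\quad z_iu_i(\x)=0\ \ (i\in[r]).
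\end{equation}
A point that has a partner is \emph{stationary}. The pair is \emph{global} if $\x$ solves \eqref{P} and $\w$ solves \eqref{D}. It is \emph{strict} if $\I(\z)=S(\x)$.
\end{definition}

The last two conditions in \eqref{pair} say that $\z$ is a limiting subgradient of $\Phi_\bla$ at $\bu(\x)$. Thus \eqref{pair} is the relation by which solutions are matched in \cite{ZXQ}. It does not involve the weights.

For $S\subseteq[r]$, let $X_S:=\{\x\mid S\subseteq S(\x)\}$ and $W_S:=\{\w\mid\z\in Z,\ \I(\z)\subseteq S\}$. Consider the convex programs
\[
({\rm P}_S)\quad p(S):=\inf_{\x\in X_S}\Theta(\x),\qquad\qquad
({\rm D}_S)\quad d(S):=\sup_{\w\in W_S}-\Xi(\w).
\]
Both $p$ and $d$ are nondecreasing in $S$, and consistency means $p([r])<\infty$. The next two lemmas are known in substance \cite{Nik,FW,ZXQ}. We prove them in the form used later.

\begin{lemma}\label{lem-basic}
(i) We have $d\le p$. A point $(\x,\w)\in X_S\times W_S$ is a stationary pair if and only if $\Theta(\x)+\Xi(\w)=0$. Equivalently, $\x$ solves $({\rm P}_S)$, $\w$ solves $({\rm D}_S)$ and $p(S)=d(S)$. Every stationary pair satisfies $\I(\z)\subseteq S(\x)$, and so lies in $X_S\times W_S$ whenever $\I(\z)\subseteq S\subseteq S(\x)$.

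(ii) For $\bla,\bmu\ge0$,
\begin{equation}\label{decomp}
\vP(\bla)=\min_S\{p(S)+\bla(\oS)\},\qquad \vD(\bmu)=\min_S\{\bmu(S)-d(S)\}.
\end{equation}
Call the minimizing sets \emph{P-optimal} and \emph{D-optimal}, respectively. The solutions of \eqref{P} are the solutions of $({\rm P}_S)$ with $S$ P-optimal, and they satisfy $S(\x)=S$ if $\bla>0$. The solutions of \eqref{D} are the solutions of $({\rm D}_S)$ with $S$ D-optimal, and they satisfy $\I(\z)=S$ if $\bmu>0$.
\end{lemma}

\bp (i) The Fenchel--Young inequalities for $f$ and $g$ add up to
\begin{equation}\label{FY}
\Theta(\x)+\Xi(\w)\ge-\langle\bu(\x),\z\rangle .
\end{equation}
Equality holds exactly when the two subdifferential inclusions in \eqref{pair} hold. On $X_S\times W_S$, every product $u_i(\x)z_i$ is nonpositive. This gives $d\le p$ and the equivalences. In a stationary pair, $z_i\ne0$ forces $u_i(\x)=0\in K$.

(ii) The value $F(\x)$ is the minimum of $\Theta(\x)+\bla(\oS)$ over the sets $S$ with $\x\in X_S$. If $\bla>0$ and $\Theta(\x)<\infty$, the only minimizer is $S(\x)$. Likewise, $G(\w)$ is the minimum of $\Xi(\w)+\bmu(S)$ over the sets $S$ with $\w\in W_S$. If $\bmu>0$ and $G(\w)<\infty$, the only minimizer is $\I(\z)$. Exchanging the order of minimization proves (ii). \ep

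\begin{lemma}\label{lem-local}
Let $h$ be proper, lsc and convex, let $C_1,\dots,C_k$ be closed convex sets, and let $a_i>0$. A point $\bar\bv\in{\rm dom}\,h$ is a local minimizer of $h(\bv)+\sum_ia_i\ind_{\{\bv\notin C_i\}}$ if and only if it minimizes $h$ over $C:=\bigcap\{C_i\mid\bar\bv\in C_i\}$.
\end{lemma}

\bp Points near $\bar\bv$ lie outside every $C_i$ that misses $\bar\bv$. Hence the counting term is constant on $C$ near $\bar\bv$. A local minimizer therefore minimizes $h$ on $C$ locally, and by convexity globally.

Conversely, let $\bar\bv$ minimize $h$ on $C$. Nearby points of $C$ are then no better than $\bar\bv$. At nearby points outside $C$, the counting term is larger by at least $\min_ia_i$, while $h>h(\bar\bv)-\min_ia_i$ by lower semicontinuity. \ep

Thus $\x$ is a local minimizer of \eqref{P} exactly when it solves $({\rm P}_{S(\x)})$, and $\w$ is a local minimizer of \eqref{D} exactly when it solves $({\rm D}_{\I(\z)})$.

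\subsection{Duality for the subproblems}

\begin{assumption}\label{A1}
$p(S)=d(S)$ for every $S\subseteq[r]$, the value $+\infty$ being allowed.
\end{assumption}

\begin{assumption}\label{A2}
$({\rm D}_S)$ has a solution whenever $d(S)$ is finite.
\end{assumption}

These assumptions are weaker than the hypothesis of the global results in \cite{ZXQ}, which is case (a) below. Case (c) covers every instance of (E1) and (E2).

\begin{lemma}\label{lem-reg}
Assumptions \ref{A1} and \ref{A2} hold in each of the following cases.
\begin{itemize}
\item[(a)] Some $\x\in X_{[r]}$ satisfies $\x\in{\rm ri}({\rm dom}\,f)$ and $A\x\in{\rm ri}({\rm dom}\,g)$. For a polyhedral function, the relative interior may be replaced by the domain.
\item[(b)] $f$ and $g$ are finite everywhere.
\item[(c)] $f$ and $g$ are piecewise linear-quadratic (PLQ). In this case $({\rm P}_S)$ also has a solution whenever $p(S)$ is finite.
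\end{itemize}
Assumption \ref{A1} also holds whenever $\Theta$ is level-bounded.
\end{lemma}

\bp The function
\[
\mathcal V_S(\x,\bs,\bt):=f(\x)+g(A\x+\bs)+\sum_{i\in S}\delta(u_i(\x)+t_i|K)
\]
is proper, lsc and convex. Let $h_S(\bs,\bt):=\inf_\x\mathcal V_S(\x,\bs,\bt)$. Direct calculation gives $h_S^*=\Xi+\delta(\cdot|W_S)$. Hence $p(S)=h_S(0)$ and $d(S)=h_S^{**}(0)$.

In case (a), every $p(S)$ is finite, and the claim is Fenchel duality with polyhedral constraints \cite[Thms.~20.1 and 31.1]{Roc}, as in \cite[Sect.~3.3]{ZXQ}.

The same argument applies in case (b) when $X_S\neq\emptyset$. If $X_S=\emptyset$, Farkas' lemma gives $\z\in Z$ with $\I(\z)\subseteq S$, $B^\top\z=0$ and $\langle\bb,\z\rangle<0$. Adding large multiples of $[0;\z]$ to a solution of $({\rm D}_\emptyset)$ shows that $d(S)=+\infty$.

In case (c), $\mathcal V_S$ is PLQ. By \cite[Thm.~11.42]{RW}, if one of $p(S)$ and $d(S)$ is finite, then they are equal and both are attained. In particular, $d(\emptyset)$ is finite. If $p(S)=+\infty$, then $d(S)\ge d(\emptyset)$ cannot be finite, so $d(S)=+\infty$.

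Finally, let $\Theta$ be level-bounded. In a direction $(\bv,0,0)$ with $\bv\ne0$, the recession function of $\mathcal V_S$ is at least that of $\Theta$ at $\bv$, which is positive. By \cite[Thm.~9.2]{Roc}, $h_S$ is proper, lsc and convex. Hence $h_S=h_S^{**}$. \ep

\section{Strong Duality for Global Solutions}\label{sec-strong}

\subsection{A general conjugacy result}

Under Assumption~\ref{A1}, both formulas in \eqref{decomp} involve the same set function. We first study them for an arbitrary real-valued nondecreasing function $v$ on the subsets of $[r]$. Define
\[
\vP_v(\bla):=\min_S\{v(S)+\bla(\oS)\},\qquad \vD_v(\bmu):=\min_S\{\bmu(S)-v(S)\},
\]
and let $\Delta_v(T):=\min_{i\in T}\{v(T)-v(T\setminus\{i\})\}$, with $\Delta_v(\emptyset):=+\infty$.

\begin{lemma}\label{lem-conj}
Let $\bla,\bmu\ge0$.

(i) For every $S$ with $L\subseteq S\subseteq U$,
\begin{equation}\label{gap}
\begin{split}
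\kappa(\bla,\bmu)-\vP_v(\bla)-\vD_v(\bmu)={}&\big[v(S)+\bla(\oS)-\vP_v(\bla)\big]\\
&+\big[\bmu(S)-v(S)-\vD_v(\bmu)\big],
\end{split}
\end{equation}
and both brackets are nonnegative.

(ii) We have
\[
\vP_v(\bla)=\min_{\bmu\ge0}\{\kappa(\bla,\bmu)-\vD_v(\bmu)\},\qquad
\vD_v(\bmu)=\min_{\bla\ge0}\{\kappa(\bla,\bmu)-\vP_v(\bla)\}.
\]
The infima over positive vectors have the same values. If $\bla>0$, the sets attaining $\vP_v(\bla)$ are exactly the sets $L(\bla,\bmu)$ for which $\bmu$ attains the first minimum.

(iii) A set $T$ attains $\vD_v(\bmu)$ for some $\bmu>0$ if and only if $\Delta_v(T)>0$. It does so whenever
\begin{equation}\label{weights}
\bmu(T)\le\Delta_v(T),\qquad \mu_j\ge v([r])-v(T)+\bmu(T)\quad(j\notin T).
\end{equation}
\end{lemma}

\bp (i) For such $S$ we have $\kappa(\bla,\bmu)=\bmu(S)+\bla(\oS)$, which gives \eqref{gap}. The brackets are nonnegative by definition.

(ii) In view of (i), it is enough to find weights for which the left side of \eqref{gap} vanishes. Put $c:=v([r])-v(\emptyset)$.

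Let $S_*$ attain $\vP_v(\bla)$. Set $\mu_i:=0$ on $S_*$ and $\mu_j:=c+\lambda_j$ elsewhere. If $S\subseteq S_*$, then $\bmu(S)-v(S)\ge-v(S_*)$. Otherwise $\bmu(S)-v(S)\ge c-v([r])\ge-v(S_*)$. Thus $\vD_v(\bmu)=-v(S_*)$, while $\kappa(\bla,\bmu)=\bla(\oS_*)$. This proves the first formula, and $L=S_*$ if $\bla>0$. Conversely, a minimizing $\bmu$ makes both brackets in \eqref{gap} vanish, so $L$ attains $\vP_v(\bla)$.

Now let $S_*$ attain $\vD_v(\bmu)$. Set $\lambda_i:=c+\mu_i$ on $S_*$ and $\lambda_j:=0$ elsewhere. If $S\supseteq S_*$, then $v(S)\ge v(S_*)$. Otherwise $v(S)+\bla(\oS)\ge v(\emptyset)+c\ge v(S_*)$. Thus $\vP_v(\bla)=v(S_*)$ and $\kappa(\bla,\bmu)=\bmu(S_*)$, which proves the second formula. The claim about positive vectors follows from the continuity of $\kappa$, $\vP_v$ and $\vD_v$.

(iii) If $T$ attains $\vD_v(\bmu)$, comparison with $T\setminus\{i\}$ gives $v(T)-v(T\setminus\{i\})\ge\mu_i>0$ for $i\in T$. For the converse we follow the proof of \cite[Thm.~22]{ZXQ}. If $\Delta_v(T)>0$, then \eqref{weights} has a positive solution. For $S\subsetneq T$,
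\[
\bmu(S)-v(S)\ge\Delta_v(T)-v(T)\ge\bmu(T)-v(T).
\]
If $S$ contains some $j\notin T$, then $\bmu(S)-v(S)\ge\mu_j-v([r])\ge\bmu(T)-v(T)$. \ep

\subsection{Strong duality for consistent problems}

We can now prove the main theorem.

\begin{theorem}\label{thm-strong}
For a consistent problem, the following statements are equivalent.
\begin{itemize}
\item[(a)] Assumption~\ref{A1} holds.
\item[(b)] $\vP(\bla)+\vD(\bmu)\le\kappa(\bla,\bmu)$ for all $\bla,\bmu>0$.
\item[(c)] $\vP(\bla)=\inf_{\bmu>0}\{\kappa(\bla,\bmu)-\vD(\bmu)\}$ for all $\bla>0$.
\item[(d)] $\vD(\bmu)=\inf_{\bla>0}\{\kappa(\bla,\bmu)-\vP(\bla)\}$ for all $\bmu>0$.
\end{itemize}
Suppose that they hold, and fix $\bla>0$. Then the following also hold.

(i) For every $\bmu\ge0$, each solution $\x$ of $({\rm P}_L)$ satisfies $F(\x)\le\kappa(\bla,\bmu)-\vD(\bmu)$.

(ii) The function $\kappa(\bla,\cdot)-\vD(\cdot)$ attains its minimum $\vP(\bla)$ on $\R^r_+$. A point $\x$ solves \eqref{P} if and only if it solves $({\rm P}_{L(\bla,\bmu)})$ for some minimizer $\bmu$. In that case, every solution of $({\rm D}_L)$ is a partner of $\x$ and solves \eqref{D} with weights $\bmu$.
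\end{theorem}

\bp Under (a), the function $v:=p=d$ is real-valued, and $\vP=\vP_v$ and $\vD=\vD_v$ by \eqref{decomp}. Lem.~\ref{lem-conj}(ii) gives (c) and (d). Each of these implies (b).

Suppose that (a) fails. Choose $S_0$ and a real $\eta>0$ with $d(S_0)\le p(S_0)-\eta$. Put $c:=p([r])-p(\emptyset)+\eta$, take $0<\epsilon<\eta/r$, and set
\[
\bla:=c\one_{S_0}+\epsilon\one_{\oS_0},\qquad \bmu:=\epsilon\one_{S_0}+c\one_{\oS_0}.
\]
If $S\supseteq S_0$, then $p(S)\ge p(S_0)$. Otherwise $p(S)+\bla(\oS)\ge p(\emptyset)+c\ge p(S_0)$. Hence $\vP(\bla)\ge p(S_0)$. If $S\subseteq S_0$, then $-d(S)\ge\eta-p(S_0)$. Otherwise $\bmu(S)-d(S)\ge c-p([r])\ge\eta-p(S_0)$. Hence $\vD(\bmu)\ge\eta-p(S_0)$. It follows that
\[
\vP(\bla)+\vD(\bmu)\ge\eta>r\epsilon\ge\kappa(\bla,\bmu),
\]
so (b) fails. This proves the equivalence.

For (i), we have
\[
F(\x)\le p(L)+\bla(\overline L)=\kappa(\bla,\bmu)-[\bmu(L)-d(L)]\le\kappa(\bla,\bmu)-\vD(\bmu).
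\]
For (ii), Lem.~\ref{lem-conj}(ii) shows that the P-optimal sets are the sets $L$ of the minimizing weights. By \eqref{gap}, each such $L$ is also D-optimal for its weights. The claims now follow from Lem.~\ref{lem-basic}. \ep

\begin{remark}
The theorem applies even when the primal solution has no multiplier. Take $f(x)=-\sqrt{1-x^2}$ on $[-1,1]$, $g\equiv0$, and the term $\lambda\ind_{\{x+1\ne0\}}$. For $\lambda>1$, the only global solution is $x=-1$, where $\partial f$ is empty. The correspondence of \cite{ZXQ} does not apply. However, $\Theta$ is level-bounded, so (c) and (d) hold. Here $\vP(\lambda)=\min\{\lambda-1,0\}$ and $\vD(\mu)=\min\{1,\mu\}$.
\end{remark}

\subsection{Positive weights and inconsistent problems}

The minimizing weights in Thm.~\ref{thm-strong} may have zero entries. We next match global solutions with positive weights, and we remove the consistency requirement. Let $({\rm D}^\gamma)$ be \eqref{D} with the added constraint $\|\z\|_\infty\le\gamma$, and let $\vD^\gamma(\bmu)$ be its optimal value. For SVMs, such a box is discussed in \cite[Remark~3]{ZXQ} as a way to make the dual solvable.

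\begin{theorem}\label{thm-positive}
Suppose that Assumptions \ref{A1} and \ref{A2} hold, and fix $\bla>0$.

(i) A local minimizer $\w$ of \eqref{D}, with $T=\I(\z)$, is a global solution for some $\bmu>0$ if and only if \eqref{P} is consistent and $\Delta_d(T)>0$. Any $\bmu>0$ satisfying \eqref{weights} with $v=d$ then works.

(ii) If \eqref{P} is consistent, each of its local minimizers has a partner that solves \eqref{D} for some $\bmu>0$. Otherwise $\vD(\bmu)=-\infty$ for all $\bmu$.

(iii) Whether or not \eqref{P} is consistent, for all sufficiently large $\gamma$ we have
\[
\vP(\bla)=\inf_{\bmu>0}\{\kappa(\bla,\bmu)-\vD^\gamma(\bmu)\},
\]
and each local minimizer of \eqref{P} has a partner that solves $({\rm D}^\gamma)$ for some $\bmu>0$.
\end{theorem}

\bp If \eqref{P} is inconsistent, then $d([r])=+\infty$, so $\vD\equiv-\infty$ by \eqref{decomp}. Otherwise $d$ is real-valued. A local minimizer $\w$ solves $({\rm D}_T)$, so it is global exactly when $T$ is D-optimal. Lem.~\ref{lem-conj}(iii) then proves (i).

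Fix a solution $\w^S$ of $({\rm D}_S)$ for each $S$ with $p(S)<\infty$. Let $\x$ be a local minimizer of \eqref{P}, so that $d(S(\x))=\Theta(\x)$. Choose an inclusion-minimal $T\subseteq S(\x)$ with $d(T)=\Theta(\x)$. Then $\Delta_d(T)>0$, and $\w^T$ is a partner of $\x$ by Lem.~\ref{lem-basic}(i). In the consistent case, Lem.~\ref{lem-conj}(iii) makes $T$ D-optimal for some $\bmu>0$. This proves (ii).

For (iii), let $v(S):=\sup\{-\Xi(\w)\mid\w\in W_S,\ \|\z\|_\infty\le\gamma\}$. As in \eqref{decomp}, $\vD^\gamma=\vD_v$. The function $v$ is nondecreasing. It is real-valued, because \eqref{FY} gives
\[
d(\emptyset)\le v(S)\le\Theta(\bar\x)+\gamma\|\bu(\bar\x)\|_1\qquad\text{for any }\bar\x\in{\rm dom}\,\Theta .
\]
Moreover, $v(S)$ increases to $d(S)=p(S)$ as $\gamma\to\infty$. Take $\gamma$ so large that the box contains all the points $\w^S$, and that $v(S)>\vP(\bla)$ whenever $p(S)=\infty$. Then $v(S)=p(S)$ whenever $p(S)<\infty$, and so $\vP_v(\bla)=\vP(\bla)$. Lem.~\ref{lem-conj}(ii) gives the formula. For $\x$ and $T$ as above, $\Delta_v(T)=\Delta_d(T)>0$. By Lem.~\ref{lem-conj}(iii), $\w^T$ solves $({\rm D}^\gamma)$ for some $\bmu>0$. \ep

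\begin{remark}
For $\emptyset\ne T\ne[r]$, the conditions of \cite[Thms.~22 and 23]{ZXQ} read $\bmu(T)\le\Delta_d(T)$ and $\mu_j>d([r])-d(T)+\Delta_d(T)$ for $j\notin T$. They imply \eqref{weights}. Those results are therefore contained in part (i), by Lem.~\ref{lem-reg}(a).
\end{remark}

\section{Primal and Dual Solution Analysis}\label{sec-corr}

We now pass from optimal values to solution sets. We treat the stationary sets first. We then determine the weights of a global pair, give a correspondence with prescribed weights, and study the complexity of weight selection.

\subsection{Correspondence of the stationary sets}

Let $\X$ and $\W$ be the sets of primal and dual stationary points. The partner relation need not be a bijection between them. For example, take $f(x)=x^2/2$, $g\equiv0$, $B=[1;1]$, $\bb=0$ and $\Phi_{0,\bla}$. Then $\X$ is a point and $\W$ is a line. The relation does become a bijection on connected components.

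We use two results from topology. By the nerve theorem \cite[Thm.~3.9]{BKRR}, a finite union of closed convex sets is homotopy equivalent to the simplicial complex of those subfamilies that have a common point. Dowker's theorem \cite{Dow}, \cite[Thm.~10.9]{Bjo} concerns a relation between finite sets $E$ and $E'$. It states that the complex of subsets of $E$ related to a common element of $E'$ is homotopy equivalent to the complex of subsets of $E'$ related to a common element of $E$.

\begin{theorem}\label{thm-local}
The partner relation induces a bijection between the connected components of $\X$ and those of $\W$. Matched components are homotopy equivalent, and $\Theta$ and $-\Xi$ take the same constant value on them. If $f$ and $g$ are PLQ, then $\X$ and $\W$ are the sets of all local minimizers of \eqref{P} and \eqref{D}.
\end{theorem}

\bp Let $\K$ consist of the sets $S$ for which $X_S\times W_S$ contains a stationary pair. For $S\in\K$, the solution sets $X_S^*$ of $({\rm P}_S)$ and $W_S^*$ of $({\rm D}_S)$ are nonempty, closed and convex. By Lem.~\ref{lem-basic}(i), the set of stationary pairs is $\bigcup_{S\in\K}X_S^*\times W_S^*$. Order $\K$ by
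\[
S\preceq S'\quad\iff\quad S\subseteq S'\ \text{ and }\ p(S)=p(S').
\]
Then $S\preceq S'$ implies $X_{S'}^*\subseteq X_S^*$ and $W_S^*\subseteq W_{S'}^*$. We claim that, for nonempty $\sigma\subseteq\K$,
\begin{equation}\label{bounds}
\begin{aligned}
\textstyle\bigcap_{S\in\sigma}X_S^*\neq\emptyset&\iff\sigma\text{ has an upper bound in }\K,\\
\textstyle\bigcap_{S\in\sigma}W_S^*\neq\emptyset&\iff\sigma\text{ has a lower bound in }\K.
\end{aligned}
\end{equation}
The implications ``$\Leftarrow$'' follow from the inclusions just noted. For ``$\Rightarrow$'', fix $S_1\in\sigma$. Suppose that $\x$ lies in $X_S^*$ for every $S\in\sigma$. Take $\w\in W_{S_1}^*$ and let $M:=\bigcup_{S\in\sigma}S$. The stationary pair $(\x,\w)$ lies in $X_M\times W_M$. Hence $M\in\K$ and $p(M)=\Theta(\x)=p(S)$ for all $S\in\sigma$, so $M$ is an upper bound. Suppose instead that $\w$ lies in $W_S^*$ for every $S\in\sigma$. Take $\x\in X_{S_1}^*$ and let $M:=\bigcap_{S\in\sigma}S$. Again $(\x,\w)\in X_M\times W_M$, and $p(M)=-\Xi(\w)=p(S)$, so $M$ is a lower bound.

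Let $\K_1,\dots,\K_k$ be the components of the comparability graph of $\preceq$. By \eqref{bounds}, they are also the components of the intersection graphs of both $\{X_S^*\}$ and $\{W_S^*\}$. These are finite families of closed connected sets. Hence the components of $\X$ and $\W$ are
\[
\X_j:=\bigcup_{S\in\K_j}X_S^*,\qquad \W_j:=\bigcup_{S\in\K_j}W_S^*\qquad(j\in[k]).
\]
Partners lie in components with the same index, and $p$ is constant on each $\K_j$.

By the nerve theorem and \eqref{bounds}, $\X_j$ (resp.\ $\W_j$) is homotopy equivalent to the complex of subsets of $\K_j$ with an upper (resp.\ lower) bound. Dowker's theorem for the relation $\preceq$ shows that these two complexes are homotopy equivalent. The last claim follows from Lems.~\ref{lem-basic}(i), \ref{lem-local} and \ref{lem-reg}(c). \ep

The components need not be contractible. Take $\Theta(\x)=\|\x\|_\infty$ on $\R^2$ and count the violations of the four equations $x_1=\pm1$, $x_2=\pm1$. Then $\X$ consists of the origin and the boundary of $[-1,1]^2$.

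\subsection{The weights of a global pair}

A stationary pair partitions $[r]$ into
\[
T:=\I(\z),\qquad V:=\overline{S(\x)},\qquad N:=S(\x)\setminus\I(\z).
\]
It is strict exactly when $N=\emptyset$. Since $\Theta(\x)+\Xi(\w)=0$, we have
\begin{equation}\label{sum}
\begin{split}
F(\x)+G(\w)&=\bla(V)+\bmu(T)\\
&=\kappa(\bla,\bmu)+\sum_{i\in T}(\mu_i-\lambda_i)_++\sum_{i\in V}(\lambda_i-\mu_i)_+-\sum_{i\in N}\min\{\lambda_i,\mu_i\}.
\end{split}
\end{equation}

\begin{theorem}\label{thm-weights}
Let $\bla,\bmu>0$ and suppose that Assumption~\ref{A1} holds.

(i) Every global pair satisfies
\begin{equation}\label{law}
\sum_{i\in T}(\mu_i-\lambda_i)_++\sum_{i\in V}(\lambda_i-\mu_i)_+\le\sum_{i\in N}\min\{\lambda_i,\mu_i\}.
\end{equation}
Conversely, let $(T,V,N)$ be any partition of $[r]$ satisfying \eqref{law}. For either choice of $\Phi_\bla$, some problem with finite polyhedral $f$ and $g$ has a global pair with this partition.

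(ii) A strict pair is global if and only if $\vP(\bla)+\vD(\bmu)=\kappa(\bla,\bmu)$ and $L\subseteq T\subseteq U$.

(iii) If $(\x,\w)$ is strict and $\w$ solves \eqref{D}, then every solution $\x'$ of $({\rm P}_L)$ satisfies $F(\x')\le F(\x)$.
\end{theorem}

\bp Whenever $\vD(\bmu)$ is finite, \eqref{P} is consistent by \eqref{decomp}, so Thm.~\ref{thm-strong} applies.

(i) For a global pair, $F(\x)+G(\w)\le\kappa(\bla,\bmu)$ by Thm.~\ref{thm-strong}(b). By \eqref{sum}, this is \eqref{law}.

For the converse, put $S_*:=T\cup N$. Take $n=r$, $B=I$, $\bb=0$, $g\equiv0$ and
\[
f(\x):=\max\Big\{\sum_{i=1}^r\lambda_i(1-x_i)_+-\bla(S_*),\ \ \sum_{i\in T}\mu_i(1-x_i)_+-\bmu(T)\Big\}.
\]
Both assumptions hold by Lem.~\ref{lem-reg}. On $X_S$ we have $(1-x_i)_+\ge1$ for $i\in S$. Hence $\one_{\oS}$ solves $({\rm P}_S)$, and
\[
p(S)=\max\{\bla(S)-\bla(S_*),\ \bmu(S\cap T)-\bmu(T)\}.
\]
In particular, $p(T)=p(S_*)=0$. By the second equality in \eqref{sum}, condition \eqref{law} gives $\bla(V)+\bmu(T)\le\kappa(\bla,\bmu)\le\bla(\oS)+\bmu(S)$ for every $S$. Therefore
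\[
\bla(S)-\bla(S_*)\le p(S)\le\bmu(S)-\bmu(T)\qquad\text{for all }S.
\]
The left inequality shows that $S_*$ is P-optimal, and the right one that $T$ is D-optimal. Let $\x:=\one_V$ and let $\w$ solve $({\rm D}_T)$. Then $(\x,\w)\in X_T\times W_T$ and $\Theta(\x)=\Xi(\w)=0$. By Lem.~\ref{lem-basic}, this is a global pair with $S(\x)=S_*$ and $\I(\z)=T$.

(ii) If $\vD(\bmu)=-\infty$, both sides of the equivalence are false. Otherwise, since $N=\emptyset$, \eqref{sum} and Thm.~\ref{thm-strong}(b) give
\[
F(\x)+G(\w)\ge\kappa(\bla,\bmu)\ge\vP(\bla)+\vD(\bmu).
\]
The pair is global exactly when both inequalities are equalities. The first is an equality exactly when $L\subseteq T\subseteq U$.

(iii) By Thm.~\ref{thm-strong}(i) and the last display, $F(\x')\le\kappa(\bla,\bmu)-G(\w)\le F(\x)$. \ep

\begin{remark}
For a strict global pair, comparing $\mu_i$ with $\lambda_i$ reveals the optimal support, apart from ties. The dependence of the weights in \cite{ZXQ} on the unknown solution is therefore unavoidable. By (iii), one convex program does at least as well as a global solution of \eqref{D} with a strict partner. Equal weights are especially restrictive. If $\bla=\lambda\one_{[r]}$ and $\bmu=\mu\one_{[r]}$, a strict global pair with $\emptyset\ne T\ne[r]$ forces $\lambda=\mu$. By \eqref{gap}, all $2^r$ sets are then P-optimal.
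\end{remark}

For $\Phi_{+,\bla}$, strictness fails as soon as some $u_i(\x)<0$, and \eqref{law} is the appropriate statement. For $\Phi_{0,\bla}$, strictness is typical in the following sense.

\begin{lemma}\label{lem-generic}
Let $\Phi_\bla=\Phi_{0,\bla}$ and let $\Theta$ be strictly convex on its domain. For almost every $\bb\in\R^r$, all stationary pairs are strict.
\end{lemma}

\bp Fix $T\subseteq[r]$ and $i\notin T$. Let $E$ be the set of all $\bb$ that admit a stationary pair in $X_{T\cup\{i\}}\times W_T$. The graphs of $\partial f$ and $\partial g$ are closed. Hence $E$ is a projection of a closed set, and so it is $\sigma$-compact. In such a pair, $\x$ is the unique solution of $({\rm P}_T)$, a problem that does not involve $b_i$. Since $b_i=(B\x)_i$, each line parallel to the $i$th axis meets $E$ at most once. By Fubini's theorem, $E$ is a null set. Every $\bb$ with a non-strict pair lies in one of these finitely many sets. \ep

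We can now decide when a single $\bmu$ matches the whole sets of global solutions. An \emph{interval} is a family of the form $\{S\mid L_0\subseteq S\subseteq U_0\}$.

\begin{corollary}\label{cor-interval}
Suppose that Assumptions \ref{A1} and \ref{A2} hold, that every $({\rm P}_S)$ has a solution, and that all stationary pairs are strict. There is $\bmu>0$ for which the solutions of \eqref{D} are exactly the partners of the solutions of \eqref{P} if and only if the P-optimal sets form an interval.
\end{corollary}

\bp For each $S$, any solutions of $({\rm P}_S)$ and $({\rm D}_S)$ form a stationary pair, and strictness gives $\I(\z)=S=S(\x)$. The stated property of $\bmu$ therefore means that the P-optimal and D-optimal sets coincide. Also, $p$ is strictly increasing. Indeed, if $S\subseteq S'$ and $p(S)=p(S')$, a solution $\x$ of $({\rm P}_{S'})$ solves $({\rm P}_S)$, so $S=S(\x)=S'$.

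Suppose that the two families coincide. By Thm.~\ref{thm-weights}(ii), their members lie between $L$ and $U$, and the left side of \eqref{gap} vanishes for $v=p$. By \eqref{gap}, every set between $L$ and $U$ is then P-optimal.

Conversely, let the P-optimal sets form the interval from $L_0$ to $U_0$. Let $\Delta>0$ be the least increase of $p$ when one index is added to a set. Choose $0<\mu_i<\Delta$ on $L_0$, $\mu_i=\lambda_i$ on $U_0\setminus L_0$, and $\mu_i>p([r])-p(\emptyset)$ outside $U_0$. Then $\bmu(S)-p(S)$ decreases strictly when an index of $L_0$ is added or an index outside $U_0$ is removed. Hence every D-optimal set lies in the interval. On the interval, $\bmu(S)-\bla(S)$ and $\bla(S)-p(S)$ are both constant, so all its members are D-optimal. \ep

For (E2) with $B$ of full row rank, the hypotheses hold for almost every $\bbe$. To see this, translate $\x$ by $\bbe$ and apply Lem.~\ref{lem-generic} with $\bb=-B\bbe$.

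\subsection{Global correspondence with the primal weights}

For $\bmu=\bla$, identity \eqref{sum} gives $F(\x)+G(\w)=\bla([r])$ on strict pairs. The partner relation thus reverses the order of the objective values. This suggests matching the global solutions of \eqref{P} with the highest dual local minimizers.

To include pairs that are not strict, we count each row twice with half its weight. Problem \eqref{P} is obtained by eliminating $\bs$ from
\[
\inf_{\x\in\R^n,\ \bs\in K^r}\ \Theta(\x)+\Phi_{0,\bla/2}(\bu(\x)-\bs)+\Phi_{0,\bla/2}(\bu(\x)-\bs).
\]
This is again a CCOP. Its stationary dual, with dual weights equal to its primal weights, has the variable $\tw=[\y;\z';\z'']$ and the objective
\[
\tG(\tw):=\Xi([\y;\z'+\z''])+\delta(\z'+\z''|Z)+\Phi_{0,\bla/2}(\z')+\Phi_{0,\bla/2}(\z'').
\]
The counting terms remain separable. We say that $\x$ is \emph{matched} with $\tw$ if $\x$ is a partner of $[\y;\z'+\z'']$ and $\I(\z')\cup\I(\z'')\subseteq S(\x)$.

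\begin{theorem}\label{thm-top}
Suppose that Assumptions \ref{A1} and \ref{A2} hold. Then
\begin{equation}\label{top}
\vP(\bla)+\max\{\tG(\tw)\mid\tw\text{ is a local minimizer of }\tG\}=\sum_{i=1}^r\lambda_i .
\end{equation}
A point $\x$ solves \eqref{P} if and only if it is matched with a local minimizer that attains this maximum. If $({\rm P}_S)$ has a solution whenever $p(S)<\infty$, then every such local minimizer is matched with some $\x$.
\end{theorem}

\bp Given $\tw$, put $S:=\I(\z')\cup\I(\z'')$ and $\w:=[\y;\z'+\z'']$. The sums of a vector supported in $\I(\z')$ and a vector supported in $\I(\z'')$ are exactly the vectors supported in $S$. By Lem.~\ref{lem-local}, $\tw$ is therefore a local minimizer of $\tG$ if and only if $\w$ solves $({\rm D}_S)$. In that case,
\begin{equation}\label{topineq}
\tG(\tw)=\tfrac12\bla(\I(\z'))+\tfrac12\bla(\I(\z''))-p(S)\le\bla(S)-p(S)\le\bla([r])-\vP(\bla).
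\end{equation}
Equality holds throughout exactly when $\I(\z')=\I(\z'')=S$ and $S$ is P-optimal.

Let $S$ be any P-optimal set, and let $[\y;\z]$ solve $({\rm D}_S)$. Take $t>\|\z\|_\infty$, and put $\z':=\z-t\one_S$ and $\z'':=t\one_S$. Both vectors have support $S$. The resulting $\tw$ is a local minimizer with equality in \eqref{topineq}, which proves \eqref{top}.

If $\x$ solves \eqref{P}, this construction with $S=S(\x)$ gives a maximizer matched with $\x$. Conversely, let $\tw$ be a maximizer, so that its set $S$ is P-optimal. By Lem.~\ref{lem-basic}(i), the points matched with $\tw$ are exactly the solutions of $({\rm P}_S)$. By Lem.~\ref{lem-basic}(ii), they solve \eqref{P}. This also proves the last claim. \ep

\begin{remark}
All conclusions of Thm.~\ref{thm-top} hold for every PLQ problem with a finite optimal value. The splitting is unnecessary in \eqref{top} if some solution of \eqref{P} has a strict partner. Indeed, for $\bmu=\bla$, a local minimizer of $G$ with support $T$ has the value $\bla(T)-p(T)\le\bla([r])-\vP(\bla)$, and that partner attains the bound.
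\end{remark}

\subsection{Primal-dual examples: hardness of weight selection}

By Thm.~\ref{thm-positive}, weights that produce a global pair exist for all consistent instances of (E1) and (E2). We show that finding them can carry the whole difficulty of the problem. We measure progress from the trivial point $\x^0$, which is the constant classifier $[0;-1]$ in (E1) and the observation $\bbe$ in (E2).

Two known facts are used. A rational submodular function given by an evaluation oracle can be minimized in polynomial time \cite{GLS}. For every $\epsilon>0$, it is NP-hard to approximate the largest independent set of a graph on $k$ vertices within a factor $k^{1-\epsilon}$ \cite{Zuc}. The use of submodularity for quadratic problems with M-matrices and indicators is due to Atamt\"urk and G\'omez \cite{AG}.

\begin{theorem}\label{thm-hard}
Fix $\epsilon\in(0,1)$. Each of (E1) and (E2) has a family of consistent rational instances with the following properties.

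(i) For every rational $\bmu>0$, a global solution of \eqref{D} can be computed in polynomial time.

(ii) Unless ${\rm P}={\rm NP}$, no polynomial-time algorithm finds, for every instance, a rational $\bmu>0$ such that some global solution of \eqref{D} has a partner $\x$ with
\begin{equation}\label{approx}
F(\x^0)-F(\x)\ge r^{\epsilon-1}\big(F(\x^0)-\vP(\bla)\big).
\end{equation}
\end{theorem}

\bp \textbf{Step 1: a set function.} Take a graph on $[k]$ with adjacency matrix $C$ and independence number $\alpha$. Form $Q$ from its signed vertex--edge incidence matrix by appending $k-\deg(i)$ copies of the $i$th unit column, for each vertex $i$. Then $H:=QQ^\top=kI-C$.

For $S\subseteq[k]$, let $H_S$ and $C_S$ be the principal submatrices, and let $Q_S$ consist of the rows of $Q$ in $S$. Since $\|C_S\|\le k-1$, we have $H_S^{-1}=\sum_{\ell\ge0}k^{-\ell-1}C_S^\ell$. Hence $\bze^S:=2H_S^{-1}\one>0$, where $\one$ is the all-ones vector. By the KKT conditions, $Q_S^\top\bze^S$ minimizes $\|\bom\|^2/2$ subject to $Q_S\bom=2\one$, and also subject to $Q_S\bom\ge2\one$. The minimum is
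\begin{equation}\label{walks}
q(S):=2\,\one^\top H_S^{-1}\one=2\sum_{\ell\ge0}k^{-\ell-1}n_\ell(S),
\end{equation}
where $n_\ell(S)$ counts the walks of length $\ell$ inside $S$. For a fixed walk, the indicator that it lies inside $S$ is nondecreasing and supermodular in $S$. Since $n_0(S)=|S|$, the function $q$ is supermodular and strictly increasing.

Set $\lambda:=2/k+2/k^2$ and $\Gamma(S):=\lambda|S|-q(S)$. Let $e(S)$ be the number of edges inside $S$. The first two terms in \eqref{walks} give
\[
\Gamma(S)\le\frac2{k^2}\big(|S|-2e(S)\big),
\]
with equality when $S$ is independent. Deleting one endpoint of each edge turns any $S$ into an independent set of size at least $|S|-e(S)\ge k^2\Gamma(S)/2$. In particular, $\max_S\Gamma(S)=2\alpha/k^2$.

\textbf{Step 2: the instances.} For (E2), take $r=k$, $B:=Q$ and $\bbe:=-2Q^\top H^{-1}\one$. With $\bom=\x-\bbe$ we have $B\x=Q\bom-2\one$, so $p=q$.

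For (E1), take $r=2k$. The first $k$ samples are the rows of $Q$, with label $1$. The other $k$ samples are copies of the origin, with label $-1$. Each negative sample imposes $\omega_0\le-1$. Thus, for $S\subseteq[k]$ and $J\subseteq\{k+1,\dots,2k\}$, we have $p(S\cup J)=q(S)$ if $J\ne\emptyset$, and $p(S\cup J)=0$ if $J=\emptyset$.

Both instances are consistent and PLQ. In both, $F(\x^0)=\lambda k$ and $\vP(\bla)=\lambda k-2\alpha/k^2$.

\textbf{Step 3: proof of (i).} The function $\bmu(S)-q(S)$ on the subsets of $[k]$ is submodular, and it can be evaluated in polynomial time. Compute a minimizer $S$. In (E2), this set is D-optimal, and $\z_S=-\bze^S$ gives a solution, with all other entries zero. In (E1), let $j>k$ have the least weight among the negative samples. Then
\[
\vD(\bmu)=\min\{0,\ \mu_j+\bmu(S)-q(S)\}.
\]
If this value is zero, then $\z=0$ is a solution. Otherwise a solution is given by $\z_S=\bze^S$ and $z_j=\one^\top\bze^S$, with all other entries zero.

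\textbf{Step 4: proof of (ii).} Suppose that a solution $\w$ of \eqref{D} has a partner $\x$ satisfying \eqref{approx}. Then $F(\x)<\lambda k$. In (E1), $S(\x)$ must therefore contain all the negative samples. Put $S:=S(\x)\cap[k]$. In both models,
\[
\Theta(\x)=q(S),\qquad F(\x^0)-F(\x)=\Gamma(S)>0 .
\]
Thus $S\neq\emptyset$, and $p(\I(\z))=q(S)>0$ by Lem.~\ref{lem-basic}(i). In (E1), it follows that $\I(\z)$ contains a negative sample. In both models, then, $q(\I(\z)\cap[k])=q(S)$. Strict monotonicity gives $\I(\z)\cap[k]=S$.

Since $\I(\z)$ is D-optimal, $S$ minimizes $\bmu(\cdot)-q(\cdot)$ over the subsets of $[k]$. The set $L':=\{i\in[k]\mid\mu_i<\lambda\}$ maximizes $\lambda|\cdot|-\bmu(\cdot)$ over the same subsets. Consequently,
\[
\Gamma(L')=\big[\lambda|L'|-\bmu(L')\big]+\big[\bmu(L')-q(L')\big]\ge\Gamma(S)\ge r^{\epsilon-1}\,\frac{2\alpha}{k^2}.
\]
The set $L'$ is read off from $\bmu$. By Step 1, it yields an independent set of size at least $(2k)^{\epsilon-1}\alpha$, which exceeds $k^{\epsilon/2-1}\alpha$ for large $k$. An algorithm as in (ii) would therefore imply ${\rm P}={\rm NP}$ by \cite{Zuc}. \ep

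\begin{remark}
By (i), the conclusion of (ii) persists if the algorithm may solve \eqref{D} globally for polynomially many adaptively chosen weights. The construction also illustrates Cor.~\ref{cor-interval}. In (E2), all pairs are strict because $q$ is strictly increasing. For a graph consisting of one edge, the P-optimal sets are $\{1\}$ and $\{2\}$, so no $\bmu$ matches the two sets of global solutions. Thm.~\ref{thm-top} still recovers both primal solutions.
\end{remark}

\section{Conclusion}\label{sec-con}

The stationary dual carries exact global information about CCOP. The two optimal values are conjugate as functions of the weights, and for consistent problems the absence of convex duality gaps is necessary and sufficient for this. The solutions correspond in two ways. Matching global minimizers requires weights that satisfy \eqref{law}, and suitable weights are NP-hard to find. Matching primal global minimizers with the highest local minimizers of the split dual requires only the primal weights.

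These results do not give an efficient global algorithm. They do suggest using the upper bound $\kappa(\bla,\bmu)-\vD(\bmu)$ to guide the choice of weights. They also show that, for strict pairs and $\bmu=\bla$, the dual local solution with the larger objective value gives the better primal point.

\begin{thebibliography}{99}

\bibitem{AG} A.~Atamt\"urk and A.~G\'omez, \emph{Strong formulations for quadratic optimization with M-matrices and indicator variables}, Math. Program., 170 (2018), pp.~141--176.

\bibitem{BKRR} U.~Bauer, M.~Kerber, F.~Roll and A.~Rolle, \emph{A unified view on the functorial nerve theorem and its variations}, Expo. Math., 41 (2023); arXiv:2203.03571.

\bibitem{Bjo} A.~Bj\"orner, \emph{Topological methods}, in Handbook of Combinatorics, Elsevier, 1995, pp.~1819--1872.

\bibitem{CDL} J.-P.~Chancelier and M.~De~Lara, \emph{Hidden convexity in the $\ell_0$ pseudonorm}, arXiv:1906.04038, 2019.

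\bibitem{Dow} C.~H.~Dowker, \emph{Homology groups of relations}, Ann. of Math., 56 (1952), pp.~84--95.

\bibitem{FW} X.~Feng and C.~Wu, \emph{Every critical point of an L0 composite minimization problem is a local minimizer}, arXiv:1912.04498, 2019.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver, \emph{The ellipsoid method and its consequences in combinatorial optimization}, Combinatorica, 1 (1981), pp.~169--197.

\bibitem{Liu} B.~Liu, X.-T.~Yuan, L.~Wang, Q.~Liu and D.~N.~Metaxas, \emph{Dual iterative hard thresholding: from non-convex sparse minimization to non-smooth concave maximization}, arXiv:1703.00119, 2017.

\bibitem{Moreau} J.-J.~Moreau, \emph{Inf-convolution, sous-additivit\'e, convexit\'e des fonctions num\'eriques}, J. Math. Pures Appl., 49 (1970), pp.~109--154.

\bibitem{Nik} M.~Nikolova, \emph{Description of the minimizers of least squares regularized with $\ell_0$-norm. Uniqueness of the global minimizer}, SIAM J. Imaging Sci., 6 (2013), pp.~904--937.

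\bibitem{Roc} R.~T.~Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{RW} R.~T.~Rockafellar and R.~J.-B.~Wets, \emph{Variational Analysis}, Springer, 1998.

\bibitem{ZXQ25} P.~Zhang, N.~Xiu and H.~Qi, \emph{Composite optimization with indicator functions: stationary duality and a semismooth Newton method}, arXiv:2506.08374, 2025.

\bibitem{ZXQsvm} P.~Zhang, N.~Xiu and H.~Qi, \emph{Local duality for sparse support vector machines}, arXiv:2601.20170, 2026.

\bibitem{ZXQ} P.~Zhang, N.~Xiu and H.~Qi, \emph{On the stationary duality of structural composite cardinality optimization}, arXiv:2605.08684, 2026.

\bibitem{ZXQppa} P.~Zhang, N.~Xiu and H.~Qi, \emph{A proximal point semismooth Newton algorithm for structural composite cardinality optimization}, arXiv:2607.02926, 2026.

\bibitem{Zuc} D.~Zuckerman, \emph{Linear degree extractors and the inapproximability of max clique and chromatic number}, Theory Comput., 3 (2007), pp.~103--128.

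\end{thebibliography}

\end{document}
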